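\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}

\title{Short proofs of the convergence rates of higher-order algorithms
for composite minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nabou and Necoara established three rates for a majorization-minimization
method of order $p$ applied to $g(F(x))+h(x)$: the rate $k^{-p/(p+1)}$ for
near-stationarity, linear or sublinear rates under the
Kurdyka--{\L}ojasiewicz (KL) property, and the rate $k^{-p}$ for convex
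objectives. We give a short, self-contained proof of all three. Progress is
measured by the decrease of the objective instead of the length of the step.
One chain of inequalities then yields the properties of the nearly stationary
points, and one application of Bernoulli's inequality takes care of both the KL
and the convex recurrence. No hypothesis is added and no constant is worsened.
For exact steps, the sufficient decrease condition turns out to be unnecessary.
\end{abstract}

\section{Introduction}

This note concerns the composite problem
\begin{equation}\label{eq:pb}
\min_{x\in\E}\; f(x):=g\big(F(x)\big)+h(x),
\end{equation}
where $\E$ is a finite-dimensional Euclidean space, $g:\R^m\to\R$ is convex and
nondecreasing, and $h$ and the components of $F=(F_1,\dots,F_m)$ may be
nonsmooth and nonconvex. A common way to solve \eqref{eq:pb} is to substitute
for $F$ a simpler map $s(\cdot\,;\bar x)$, built at the current point $\bar x$,
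and to move to an exact or approximate solution of
\[
\min_{y}\; g\big(s(y;\bar x)\big)+h(y).
\]
For convex problems, quadratic upper bounds are used in \cite{BCP} and
regularized Taylor polynomials of degree $p$ in \cite{DN}. Nabou and Necoara
\cite{NN} allow general upper bounds that are accurate to order $p$. They call
the resulting method GCHO and prove the three rates in Table~\ref{tab}.

The nonconvex analysis in \cite{NN}, like the later one in \cite{NN2}, is
organized around the step length. The decrease of $f$ is bounded from below by a
power of the step length, and the distance to an auxiliary, nearly stationary
point is bounded from above by a multiple of it. The KL rates in \cite{NN} need,
in addition, two lemmas on limit points and a recurrence lemma. The latter has
three cases, one of which is quoted from the literature, while another splits
again in the manner of \cite{AB} (see also \cite{BMMN}). The convex rate needs a
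second recurrence. The shortest treatments of these two recurrences known to us
are an induction of Lewis and Tian \cite[Section~3]{LT} and a weighted summation
of Doikov and Nesterov \cite[Theorem~5]{DN}.

\medskip
\noindent\textbf{Contributions.}
We prove Theorems 2, 3 and 4 of \cite{NN} from three lemmas of a few lines each.
\begin{enumerate}
\item Lemma~\ref{lem:model} bounds the model from both sides. The inequality
$g(u+tv)\le g(u)+tg(v)$, which \cite{NN} quotes from \cite[Theorem~4]{DN} and
which is proved there by integrating subgradients, takes one line.
\item Lemma~\ref{lem:prox} compares the auxiliary point with the old iterate
instead of the new one. This bounds its distance directly by the decrease of
$f$. For exact steps, the step length and the hypothesis that guarantees
sufficient decrease drop out of the analysis altogether.
\item Lemma~\ref{lem:slow} says that a rate $k^{-\beta}$ only has to be checked
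at iterations whose relative decrease is at most $\beta/k$. At such an iteration
both recurrences become inequalities in a single unknown, which we simply solve.
\end{enumerate}

\begin{table}[ht]
\centering
\caption{Rates for GCHO and where they are proved.}\label{tab}
\smallskip
\begin{tabular}{|l|l|l|l|}
\hline
setting & rate & here & in \cite{NN}\\ \hline
nonconvex & $\min_{j\le k}\dist(0,\partial f(y_j))=\mathcal O(k^{-p/(p+1)})$
 & Theorem \ref{th:stat} & Theorem 2\\ \hline
KL & $f(x_k)\to f_*$ linearly or sublinearly
 & Theorem \ref{th:kl} & Theorem 3\\ \hline
convex & $f(x_k)-f^*=\mathcal O(k^{-p})$
 & Theorem \ref{th:cvx} & Theorem 4\\ \hline
\end{tabular}
\end{table}

Several ingredients are borrowed. The auxiliary point is the higher-order
proximal point used in \cite{NN}; for $p=1$, proximal points certify
near-stationarity in \cite{DP,DD}. That a small decrease of the model signals a
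nearby, nearly stationary point was shown through Ekeland's principle in
\cite[Corollary~5.4]{DIL}, the closest precursor of Lemma~\ref{lem:prox}. The
averaging in Theorem~\ref{th:stat} is standard, the KL recurrence is derived as
in \cite{NN}, and the test point in the convex case is that of \cite{DN}.
Finally, Lemma~\ref{lem:slow} is a comparison argument in the tradition of
\cite{Chung}, and is close to the induction in \cite{LT}. Its advantage is that
it does not involve the recurrence, so it replaces the arguments of both
\cite{LT} and \cite{DN}.

\section{Notations and preliminaries}

We fix an integer $p\ge1$ and identify $\E$ with its dual through the inner
product. This includes the norms $\langle Bx,x\rangle^{1/2}$ of \cite{NN}.
Inequalities between vectors are componentwise. A vector $v$ is a regular
subgradient of $f$ at $x\in\dom f$ if
\[
f(y)\ge f(x)+\langle v,y-x\rangle+o(\norm{y-x})\qquad\text{as }y\to x.
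\]
The limiting subdifferential $\partial f(x)$ consists of the limits of regular
subgradients at points $x'\to x$ with $f(x')\to f(x)$. In particular, it
contains the regular subgradients at $x$. It is empty for $x\notin\dom f$. We
write $S_f(x)=\dist(0,\partial f(x))$, with $\dist(0,\emptyset)=+\infty$.

\section{The composite higher-order algorithm}

The following conditions on \eqref{eq:pb} are in force throughout.

\begin{assumption}\label{as:1}\leavevmode
\begin{enumerate}
\item The functions $F_i,h:\E\to\R\cup\{+\infty\}$ are proper and lower
semicontinuous, and $\dom h\subseteq\dom F_i$ for every $i$.
\item The function $g:\R^m\to\R$ is convex and nondecreasing, and
$g(\alpha u)\le\alpha g(u)$ for all $u\in\R^m$ and $\alpha\ge1$.
\item $f^*:=\inf f>-\infty$.
\end{enumerate}
\end{assumption}

We set $f=+\infty$ outside $\dom h$. Since $g$ is continuous and nondecreasing,
$f$ is lower semicontinuous. The chain rule assumed in \cite{NN} will not be
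needed.

\begin{definition}\label{def:sur}
Let $R,L\in\R^m_+$. A map $s(\cdot\,;x)$ is a \emph{surrogate of order $p$} for
$F$ at $x\in\dom f$ if
\begin{equation}\label{eq:sur}
\frac{\norm{y-x}^{p+1}}{(p+1)!}\,R\;\le\; s(y;x)-F(y)\;\le\;
\frac{\norm{y-x}^{p+1}}{(p+1)!}\,L\qquad\forall y\in\dom f.
\end{equation}
\end{definition}

The surrogates of \cite[Definition~2]{NN} satisfy \eqref{eq:sur} with $R=R_p^e$
and $L=L_p^e$. The lower bound is part of their definition. The upper bound is
Taylor's formula for the error $s-F$, whose derivatives of orders $0,\dots,p$
vanish at $x$ and whose $p$th derivative is $L$-Lipschitz componentwise (see
also the Appendix).

\begin{center}
\fbox{\parbox{0.9\textwidth}{%
\textbf{Algorithm GCHO} \cite{NN}. Start from $x_0\in\dom f$. At iteration
$k\ge1$:
\begin{enumerate}
\item Take a surrogate at $x_{k-1}$ and form the model
$Q_k(y):=g\big(s(y;x_{k-1})\big)+h(y)$.
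\item Choose $x_k\in\dom f$ with $Q_k(x_k)\le f(x_{k-1})$.
\end{enumerate}}}
\end{center}

We call the step \emph{exact} if $x_k$ minimizes $Q_k$ over $\dom f$. This
choice is allowed because $Q_k(x_{k-1})=f(x_{k-1})$. We use the notation
\[
d_k:=f(x_{k-1})-f(x_k),\qquad
a:=\frac{\max\{0,-g(-R)\}}{(p+1)!},\qquad b:=\frac{g(L)}{(p+1)!}.
\]
Here $b\ge0$, since $g(L)\ge g(0)$ and $g(0)\le 2g(0)$.

\begin{lemma}\label{lem:model}
For all $k\ge1$ and $y\in\dom f$,
\begin{equation}\label{eq:model}
f(y)+a\norm{y-x_{k-1}}^{p+1}\le Q_k(y)\le f(y)+b\norm{y-x_{k-1}}^{p+1}.
\end{equation}
In particular,
\begin{equation}\label{eq:desc}
d_k\ge a\norm{x_k-x_{k-1}}^{p+1}\ge0.
\end{equation}
\end{lemma}

\begin{proof}
For $u,v\in\R^m$ and $t\ge0$, Assumption~\ref{as:1}.2 gives
\[
g(u+tv)\le(1+t)\,g\Big(\frac{u+tv}{1+t}\Big)\le g(u)+tg(v).
\]
Let $t=\norm{y-x_{k-1}}^{p+1}/(p+1)!$ and $s=s(y;x_{k-1})$. By \eqref{eq:sur}
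we have $F(y)\le s$, $F(y)\le s-tR$ and $s\le F(y)+tL$. Applying $g$ to these
and adding $h(y)$ proves \eqref{eq:model}. The choice $y=x_k$ gives
\eqref{eq:desc}.
\end{proof}

\subsection{Nonconvex case: approaching stationary points}

As observed in \cite{DIL,NN}, $S_f(x_k)$ need not tend to zero, so stationarity
is measured at auxiliary points $y_k$. The nonconvex theorems of \cite{NN} rest
on two assumptions about these points. We use the following weaker versions.

\begin{assumption}\label{as:2}
There are points $y_k$ and constants $A,K>0$ such that, with
$\rho_k:=\norm{y_k-x_{k-1}}$,
\[
\rho_k^{p+1}\le A\,d_k\qquad\text{and}\qquad S_f(y_k)\le K\rho_k^{\,p}
\qquad\forall k\ge1.
\]
\end{assumption}

\begin{assumption}\label{as:3}
There is $\Theta\ge0$ such that $f(x_k)\le f(y_k)+\Theta\,d_k$ for all $k\ge1$.
\end{assumption}

\begin{remark}\label{rem:weaker}
Put $r_k=\norm{x_k-x_{k-1}}$. The nonconvex results of \cite{NN} suppose $a>0$,
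and Assumptions 2 and 3 of that paper read
\[
\rho_k\le L_p^1r_k,\quad S_f(y_k)\le L_p^2\rho_k^{\,p},\qquad\text{and}\qquad
f(x_k)\le f(y_k)+\theta_{1,p}\rho_k^{p+1}+\theta_{2,p}r_k^{p+1}.
\]
Since $r_k^{p+1}\le d_k/a$ by \eqref{eq:desc}, they imply ours with
$A=(L_p^1)^{p+1}/a$, $K=L_p^2$ and $\Theta=\theta_{1,p}A+\theta_{2,p}/a$.
\end{remark}

Both assumptions hold whenever the model is minimized accurately enough.

\begin{lemma}\label{lem:prox}
Let $\mu>b$ and $\eta\ge0$. Suppose that, for every $k\ge1$,
\begin{equation}\label{eq:inexact}
Q_k(x_k)\le Q_k(y)+\eta\,d_k\quad\text{for all $y\in\dom f$ with }
\mu\norm{y-x_{k-1}}^{p+1}\le f(x_{k-1})-f^*.
\end{equation}
Let $y_k$ be any minimizer of $f+\omega_k$, where
$\omega_k(y):=\mu\norm{y-x_{k-1}}^{p+1}$. Then Assumptions \ref{as:2} and
\ref{as:3} hold with $A=(1+\eta)/(\mu-b)$, $K=(p+1)\mu$ and $\Theta=bA+\eta$.
\end{lemma}

\begin{proof}
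A minimizer exists because $f+\omega_k$ is lower semicontinuous and coercive.
It satisfies $f(y_k)+\mu\rho_k^{p+1}\le f(x_{k-1})$, so \eqref{eq:inexact}
applies to $y=y_k$. Together with \eqref{eq:model}, this gives
\[
f(x_k)-\eta\,d_k\;\le\;Q_k(y_k)\;\le\;f(y_k)+b\rho_k^{p+1}
\;\le\;f(x_{k-1})-(\mu-b)\rho_k^{p+1}.
\]
The two ends of the chain give $\rho_k^{p+1}\le Ad_k$. Its first and third terms
then give Assumption~\ref{as:3}. Finally, $\omega_k$ is differentiable and
$f(y)-f(y_k)\ge-(\omega_k(y)-\omega_k(y_k))$ for all $y$. Hence
$-\nabla\omega_k(y_k)$ is a regular subgradient of $f$ at $y_k$, and its norm is
$K\rho_k^{\,p}$.
\end{proof}

Exact steps satisfy \eqref{eq:inexact} with $\eta=0$. For them the constants do
not involve $a$, and the value $a=0$ is allowed. The inexact steps of
\cite[Lemma~2]{NN} are defined by \eqref{eq:inexact} with $\mu=\mu_p/(p+1)!$ and
with $\delta r_k^{p+1}$ in place of $\eta d_k$. By \eqref{eq:desc}, they are
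covered by $\eta=\delta/a$.

\begin{theorem}\label{th:stat}
Under Assumptions \ref{as:1} and \ref{as:2}, for every $k\ge1$ there is
$j\in\{1,\dots,k\}$ with
\[
\norm{y_j-x_{j-1}}\le\Big(\frac{A(f(x_0)-f^*)}{k}\Big)^{\frac1{p+1}}
\qquad\text{and}\qquad
S_f(y_j)\le K\Big(\frac{A(f(x_0)-f^*)}{k}\Big)^{\frac p{p+1}}.
\]
\end{theorem}

\begin{proof}
Since $d_1+\dots+d_k\le f(x_0)-f^*$, some $j\le k$ has
$d_j\le(f(x_0)-f^*)/k$. Apply Assumption~\ref{as:2} to this $j$.
\end{proof}

With the constants of Remark~\ref{rem:weaker}, this gives
\begin{equation}\label{eq:nn2}
\min_{1\le j\le k}S_f(y_j)\le L_p^2\,(L_p^1)^p
\left(\frac{(p+1)!\,(f(x_0)-f^*)}{-g(-R)\,k}\right)^{\frac p{p+1}},
\end{equation}
which is \cite[Theorem~2]{NN} with two misprints corrected (see the Appendix).

\subsection{Faster rates under KL}

The next lemma is used both here and in the convex case.

\begin{lemma}\label{lem:slow}
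Let $\beta\ge1$ and let $(\Delta_k)_{k\ge0}$ be nonnegative. Call an index
$k\ge1$ \emph{slow} if $\Delta_{k-1}-\Delta_k\le\beta\Delta_k/k$. If the bound
$(k+\beta)^\beta\Delta_k\le M$ holds for $k=1$ and for all slow $k$, then it
holds for all $k\ge1$.
\end{lemma}

\begin{proof}
If $k\ge2$ is not slow, then by Bernoulli's inequality
\[
\Delta_k\le\Big(1-\frac{\beta}{k+\beta}\Big)\Delta_{k-1}
\le\Big(\frac{k-1+\beta}{k+\beta}\Big)^{\beta}\Delta_{k-1},
\]
so $k$ inherits the bound from $k-1$.
\end{proof}

By \eqref{eq:desc}, the values $f(x_k)$ decrease to a limit $f_*\ge f^*$, and
$d_k\to0$. Let $\Omega$ be the set of limit points of $(x_k)$. Lower
semicontinuity gives $\Omega\subseteq\dom f$, so $f=f_*$ on $\Omega$ if $f$ is
continuous on its domain. As in \cite{NN}, the \emph{KL property} on $\Omega$
with parameter $q>1$ means that, for some $\sigma,\epsilon>0$,
\begin{equation}\label{eq:kl}
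f(x)-f_*\le\sigma S_f(x)^q\qquad\text{whenever }\dist(x,\Omega)\le\epsilon
\text{ and }f(x)<f_*+\epsilon.
\end{equation}
We have omitted the usual restriction $f(x)>f_*$, since the inequality is
trivial when $f(x)\le f_*$.

\begin{theorem}\label{th:kl}
Let Assumptions \ref{as:1}, \ref{as:2} and \ref{as:3} hold. Suppose that $(x_k)$
is bounded, that $f$ is continuous on its domain, and that \eqref{eq:kl} holds.
\begin{itemize}
\item If $q\ge\frac{p+1}{p}$, then $f(x_k)-f_*$ eventually decreases at a linear
rate.
\item If $q<\frac{p+1}{p}$, then
$f(x_k)-f_*=\mathcal O\big(k^{-\frac{pq}{p+1-pq}}\big)$.
\end{itemize}
\end{theorem}

\begin{proof}
Assumption~\ref{as:2} gives $y_k\in\dom f$ and $y_k-x_{k-1}\to0$. Every
subsequence of $(y_k)$ therefore has a further subsequence converging to a point
of $\Omega$. Hence $\dist(y_k,\Omega)\to0$ and $f(y_k)\to f_*$, and there is
$k_0$ such that, for $k\ge k_0$, \eqref{eq:kl} applies at $y_k$ and $d_k\le1$.
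Put $\Delta_k=f(x_k)-f_*$ and $\gamma=pq/(p+1)$. For $k\ge k_0$,
Assumptions \ref{as:3} and \ref{as:2} yield
\[
\Delta_k\le\sigma S_f(y_k)^q+\Theta d_k\le C\,d_k^{\min\{\gamma,1\}},
\qquad C:=\sigma K^qA^\gamma+\Theta.
\]
Recall that $d_k=\Delta_{k-1}-\Delta_k$. If $\gamma\ge1$, the inequality reads
$\Delta_k\le\frac{C}{1+C}\Delta_{k-1}$.

If $\gamma<1$, let $\beta=\gamma/(1-\gamma)=pq/(p+1-pq)$, which exceeds $1$
because $\gamma>1/2$. For slow $k\ge k_0$ we get
\[
\Delta_k\le C\,(\beta\Delta_k/k)^\gamma,\qquad\text{that is,}\qquad
\Delta_k\le C^{1+\beta}(\beta/k)^\beta.
\]
So $(k+\beta)^\beta\Delta_k$ is bounded over the slow indices, and by
Lemma~\ref{lem:slow} over all indices.
\end{proof}

\subsection{Convex case}

As in \cite{NN}, we now take exact steps. If $f$ has bounded level sets, then it
has a minimizer $x^*$, and by \eqref{eq:desc} there is $R_0$ with
$\norm{x_k-x^*}\le R_0$ for all $k\ge0$.

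\begin{theorem}\label{th:cvx}
Let Assumption \ref{as:1} hold, let $f$ be convex with a minimizer $x^*$, and
let the steps be exact. If $\norm{x_k-x^*}\le R_0$ for all $k\ge0$, then
\[
f(x_k)-f^*\le\frac{(p+1)^p\,g(L)\,R_0^{p+1}}{p!\,(k+p)^p}\qquad\forall k\ge1.
\]
\end{theorem}

\begin{proof}
We use Lemma~\ref{lem:slow} with $\Delta_k=f(x_k)-f^*$ and $\beta=p$. Let
$\alpha=\frac{p+1}{k+p}\in(0,1]$ and $y=x_{k-1}+\alpha(x^*-x_{k-1})$. Since
$f(x_k)\le Q_k(x_k)\le Q_k(y)$, convexity and \eqref{eq:model} give
\[
\Delta_k\le\frac{k-1}{k+p}\,\Delta_{k-1}+b(\alpha R_0)^{p+1}.
\]
If $k$ is slow, then $\Delta_{k-1}\le\frac{k+p}{k}\Delta_k$, so the first term
on the right is at most $\frac{k-1}{k}\Delta_k$. The same is true for $k=1$,
where that term vanishes. For these $k$, therefore,
\[
\Delta_k\le k\,b(\alpha R_0)^{p+1}\le\frac{(p+1)^{p+1}\,b\,R_0^{p+1}}{(k+p)^p}.
\]
This is the stated bound, and Lemma~\ref{lem:slow} extends it to all $k\ge1$.
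\end{proof}

Replacing $k+p$ by $k$ in the denominator gives \cite[Theorem~4]{NN}.

\section{Appendix}

We record two details of the comparison with \cite{NN}.

\medskip
\noindent\emph{The statement of \cite[Theorem~2]{NN}.}
The printed statement takes the minimum over $0\le j\le k-1$ and has
$L_p^1(L_p^2)^p$ in place of $L_p^2(L_p^1)^p$. The proof given there yields
\eqref{eq:nn2}, and both corrections are necessary. First, the hypotheses say
nothing about $y_0$, which is the only point in the printed range when $k=1$.
Second, multiply $g$ and $h$ by $\lambda>0$ and keep the points $x_k,y_k$. Then
$S_f$ and $L_p^2$ are multiplied by $\lambda$, while $L_p^1$ and
$(f(x_0)-f^*)/g(-R)$ are unchanged. The printed bound is thus multiplied by
$\lambda^p$. For $p\ge2$ and $\lambda\to0$, it would force one of the $y_j$ to
be exactly stationary.

\medskip
\noindent\emph{The upper bound in \eqref{eq:sur}.}
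Taylor's formula requires the error $s-F$ to be smooth along the segment
$[x,y]$, which \cite{NN} takes for granted. This does not restrict the three
theorems. Theorems \ref{th:stat} and \ref{th:kl} and Remark~\ref{rem:weaker} use
only the lower bound in \eqref{eq:sur}, and in Theorem~\ref{th:cvx} the set
$\dom f$ is convex. Lemma~\ref{lem:prox} uses the upper bound just as
\cite[Lemma~2]{NN} does.

\end{document}
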